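# Lower bounds for the stable marriage problem with few free edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free edge of a stable marriage instance may be used in a matching, but it never blocks one. Cseh and Heeger decide whether a strongly or super-stable matching exists by trying all $2^k$ subsets of the $k$ free edges. For super-stability this takes $O(2^km)$ time on $m$ edges. We ask how far this enumeration can be improved.

For finding an egalitarian stable matching, it is optimal. Under the Strong Exponential Time Hypothesis (SETH), no algorithm runs in time $(2-\varepsilon)^km^{O(1)}$ or in time $O((2-\varepsilon)^km)+2^{O(k)}$, even for strict lists of length at most three. For the existence problem itself we obtain an explicit, but not tight, bound. Under the 3-uniform hyperclique hypothesis, an $O(b^km)$-time algorithm must have $b\ge 2^{1/4}$. Finally, and unconditionally, the convex hull of the solutions has worst-case extension complexity $2^{k-o(k)}m$, provided that $m\ge 2^{C\sqrt{k}\log k}$ for a suitable constant $C$.

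## 1 Introduction

An instance of the stable marriage problem [8] is a bipartite graph of men and women in which each agent ranks its neighbors. A matching is stable if no two neighbors would both rather be together than keep their current situation. If the lists contain ties, this notion splits into weak, strong and super-stability [14].

Some acceptable pairs are unable to arrange a deviation, for instance because the two agents do not know each other. Such pairs are modeled by *free edges* [1, 4]. Cseh and Heeger [6] proved that free edges make it NP-complete to decide whether a strongly or super-stable matching exists. They also gave an algorithm for $k$ free edges, which guesses the free edges in the solution and solves the remaining classical problem. It takes $O(2^km)$ time for super-stability and $O(2^knm)$ time for strong stability, where $n$ and $m$ are the numbers of vertices and edges.

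The same guess yields a cheapest stable matching, and also a linear program whose feasible region projects onto the convex hull of all solutions. Each time, $2^k$ almost identical instances are handled separately. One might hope to share most of the work between them, since deleting an edge appears to be a small change. We prove limits on such sharing for all three tasks.

### 1.1 Literature review

*Free edges.* Askalidis et al. [1] showed that a largest stable matching with free edges is NP-hard to find, and they solved the case of constantly many free edges by enumeration. Linear-size NP-hardness reductions can give lower bounds of the form $2^{\Omega(k)}$ under the Exponential Time Hypothesis, but they leave the base unspecified. We are not aware of an earlier lower bound with an explicit base for this parameter. For the parameter treewidth, SETH-based bounds for stable marriage problems were given by Gupta et al. [9].

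*Optimal matchings.* With strict lists and no free edges, a cheapest stable matching is found by a minimum cut computation on the rotation poset [10, 16]. Every finite poset is a rotation poset [15], even for lists of length three [5]. Our ring gadgets follow this classical way of realizing posets. Minimizing the number of violated edge restrictions was studied in [7]. With ties, the egalitarian weakly stable matching problem is NP-hard [20], and it is fixed-parameter tractable in the total length of the ties [21].

*Linear programs.* Without free edges, the polytopes of stable, strongly stable and super-stable matchings are each described by $O(m)$ inequalities [11, 17, 23]. Kwan, Sauermann and Zhao [18] constructed low-dimensional polytopes whose extension complexity almost equals their number of vertices.

### 1.2 Our contributions

In Section 3 we show that, under SETH, enumeration is optimal for the egalitarian problem with $k$ free edges. For every fixed $\alpha\ge0$, strict instances with $2^{(\alpha+o(1))k}$ edges have time complexity $2^{(1+\alpha\pm o(1))k}$. A variant of the proof shows that, under SETH, base 2 is also optimal for egalitarian weakly stable matchings with $k$ ties of length two.

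Section 4 treats the existence problem of [6]. Under the hyperclique hypothesis, the base in its $O(2^km)$ bound cannot be lowered below $2^{1/4}$ while the dependence on $m$ stays linear. The main tool is a gadget of linear size in which one free edge switches off all inequalities on an integer variable. We do not close the gap between $2^{1/4}$ and $2$.

In Section 5 we prove an unconditional bound for linear programs. The factor $2^{k-o(k)}$ comes from a matrix in [18]. We realize this matrix with only $k$ free edges and show that the factor multiplies with $m$.

| Task | Upper bound | Lower bound | Assumption |
|---|---|---|---|
| egalitarian matching, strict lists | $2^km^{1+o(1)}$ | **no $(2-\varepsilon)^km^{O(1)}$** | SETH |
| egalitarian weakly stable matching, $k$ ties of length two | $2^km^{O(1)}$ | **no $(2-\varepsilon)^km^{O(1)}$** | SETH |
| existence of a super-stable matching | $O(2^km)$ [6] | **no $O((2^{1/4}-\varepsilon)^km)$** | hyperclique hypothesis |
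| extension complexity | $O(2^km)$ | **$2^{k-O(\sqrt k\log k)}m$** | $m\ge2^{C\sqrt k\log k}$ |

**Table 1.** The new bounds are those in the third column. Except in the second row, $k$ is the number of free edges.

## 2 Preliminaries

An instance consists of a bipartite graph $G=(U\cup W,E)$ with $m$ edges and no isolated vertices, together with a weakly ordered preference list for each vertex. Being unmatched is worse than having any partner. An edge outside a matching $M$ blocks $M$

- *weakly* if both ends strictly prefer it to their situation in $M$,
- *strongly* if one end strictly prefers it and the other weakly prefers it,
- in the *super* sense if both ends weakly prefer it.

**Definition 1.** Let $F$ and $P$ be disjoint sets of *free* and *forbidden* edges. A matching is weakly, strongly or super-stable if it avoids $P$ and every edge that blocks it in the respective sense lies in $F$.

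We write $k=|F|$, and $P$ is empty unless stated otherwise. For strict lists the three notions coincide, and we just say *stable*. The enumeration in [1, 6] rests on the following fact.

**Observation 1.** *For each of the three notions, $M$ is stable with free edges $F$ if and only if, for some $Q\subseteq F$, it is a stable matching of $G-(F\setminus Q)$ with no edge free.*

For one direction take $Q=M\cap F$. For the other, note that only deleted edges can block.

A *ring* in a strict instance is an even cycle of unrestricted edges in which each vertex ranks its clockwise neighbor first and its counterclockwise neighbor last. Other edges may be ranked in between. A ring has two perfect matchings. It is *off* if its men get their first choices and its women their last choices, and it is *on* in the opposite case.

**Observation 2.** *A stable matching covers all vertices of a ring. No ring edge blocks a matching that covers the ring.*

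Indeed, an unmatched ring vertex would block with the neighbor that ranks it first, and every ring edge is ranked last by one of its ends.

The rank of an edge at a vertex is one plus the number of edges that the vertex strictly prefers. The *egalitarian cost* of an edge is the sum of its two ranks. The cost of a matching is the sum of the costs of its edges.

We use two hypotheses.

- **SETH** [12]. There is no $\eta>0$ such that, for every $d$, $d$-SAT on $\nu$ variables can be solved in time $O(2^{(1-\eta)\nu})$. By the sparsification lemma [13], it suffices to consider formulas with $O(\nu)$ clauses, as long as $\eta$ depends neither on $d$ nor on the hidden constant.
- **Hyperclique hypothesis** [19], in the case that we need. There is no $\eta>0$ for which one can decide in time $O(N^{4-\eta})$ whether a 3-uniform hypergraph on $N$ vertices has four vertices all of whose triples are hyperedges.

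## 3 Optimal stable matchings

**Problem 1.** MIN-COST-SM-FREE
*Input:* An instance with strict lists, a set $F$ of $k$ free edges, integer edge costs, and an integer $K$.
*Question:* Is there a stable matching of cost at most $K$?

**Proposition 1.** *For polynomially bounded costs, MIN-COST-SM-FREE can be solved in time $2^km^{1+o(1)}$.*

*Proof.* By Observation 1, it suffices to solve $2^k$ instances without free edges. Each reduces in linear time to a minimum cut problem with $O(m)$ arcs [10, 16], which can be solved in time $m^{1+o(1)}$ [3]. ∎

The next theorem matches this bound on the whole range from $m=k^2$ to $m=2^{O(k)}$.

**Theorem 1.** *Assume SETH, and fix $\alpha\ge0$ and $0<\varepsilon<1$. No algorithm solves MIN-COST-SM-FREE on instances with $m\le k^22^{\alpha k}$ in time $O(2^{(1+\alpha-\varepsilon)k})$. In particular, for no constant $c\ge1$ is there an algorithm with running time*
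$$O\big(2^{(1-\varepsilon)k}m^c\big)\qquad\text{or}\qquad O\big(2^{(1-\varepsilon)k}m+2^{ck}\big).$$
*This holds even if the maximum degree is three, the free edges are pairwise disjoint, and the costs are egalitarian. It also holds with costs in $\{0,1\}$ in place of egalitarian costs.*

With costs in $\{0,1\}$, the problem asks for a stable matching that uses few edges of a given unwanted set.

We first describe what $k$ free edges can express. A *scheme* is an acyclic digraph whose nodes are the $2k$ literals $x_1,\neg x_1,\dots,x_k,\neg x_k$ and some further nodes called *flags*. No arc enters a literal, and every flag $q$ has an integer weight $\omega(q)$. The *size* of the scheme is the number of nodes and arcs plus $\sum_q|\omega(q)|$.

A *state* $y$ gives every node a value in $\{0,1\}$ such that opposite literals get opposite values and $y_q\le y_p$ for each arc $p\to q$. Its weight is $\omega(y)=\sum_q\omega(q)y_q$.

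**Lemma 1.** *From a scheme one can construct, in time linear in its size, a strict instance of maximum degree three with $k$ disjoint free edges that has the following properties.*

1. *There is a bijection $y\mapsto M(y)$ between states and stable matchings. The vector $y$ and the incidence vector of $M(y)$ are affine functions of each other.*
2. *The egalitarian cost of $M(y)$ is $K_0+\omega(y)$, where the constant $K_0$ is computed with the instance. The same holds, with another constant, for suitable costs in $\{0,1\}$.*

*Proof.*

*Construction.* Let $q$ be a flag with $\deg(q)$ incident arcs. Its gadget is a ring with $2+\deg(q)+|\omega(q)|$ men and equally many women. The ring is on if $y_q=1$ and off if $y_q=0$. Its women *represent* $q$.

For a variable $x_i$, let $\ell$ be two plus the number of arcs leaving $x_i$ or $\neg x_i$. Its gadget is a cycle $v_1,\dots,v_{4\ell}$, with indices taken cyclically and men at the odd positions.

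- For $j\le2\ell$, vertex $v_j$ ranks $v_{j-1}$ first and $v_{j+1}$ last.
- For $j>2\ell$, vertex $v_j$ ranks $v_{j+1}$ first and $v_{j-1}$ last.
- The edge $v_{4\ell}v_1$ is free.

The perfect matching of the cycle that contains the free edge stands for $x_i=1$, and the other one stands for $x_i=0$. The women $v_j$ with $j>2\ell$ represent $x_i$, and those with $j\le2\ell$ represent $\neg x_i$. In every gadget, a woman representing node $p$ now gets her first choice if $y_p=1$ and her last choice if $y_p=0$.

For each arc $p\to q$, add an *arc edge* between a woman representing $p$ and a man in the ring of $q$. Both ends rank it second. The gadgets are large enough to make all arc edges disjoint.

It remains to adjust the ranks. To *pad* a gadget vertex of degree two, add two new agents who rank each other first, and make the one on the opposite side its second choice. In each variable gadget, pad all women of degree two. In the ring of $q$, pad vertices until exactly $\deg(q)+\max\{\omega(q),0\}$ men and exactly $\deg(q)+\max\{-\omega(q),0\}$ women have degree three.

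For a 0/1 vector $y$ with opposite values on opposite literals, let $M(y)$ consist of the corresponding perfect matchings of the gadgets and all padding pairs.

**Claim:** The stable matchings are exactly the matchings $M(y)$ where $y$ is a state.

($\Rightarrow$) Let $M$ be stable. It contains all padding pairs, because they are mutual first choices.

Suppose that $M$ contains an arc edge. Choose one, belonging to $p\to q$, with $q$ as late as possible in a topological order. Then no woman in the ring of $q$ is matched by an arc edge. By Observation 2, all these women are matched inside the ring. They use up all its men, a contradiction. Hence every gadget is matched internally, and every ring is on or off.

In a variable gadget, each vertex other than $v_{2\ell}$ and $v_{2\ell+1}$ is the first choice of a neighbor along a non-free edge, so it is matched. The two remaining vertices are adjacent, so at least one of them is matched, and by parity both are. Thus $M=M(y)$ for some $y$.

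The edge of an arc $p\to q$ blocks $M(y)$ exactly if both ends have their last choice, that is, if $y_q=1$ and $y_p=0$. So $y$ is a state.

($\Leftarrow$) If $y$ is a state, then no arc edge blocks $M(y)$. Every non-free cycle edge is ranked last by one of its ends, and this end is matched. Padding agents have their first choices. Hence $M(y)$ is stable, and the claim holds.

Each coordinate of the incidence vector of $M(y)$ is $0$, $1$, $y_p$ or $1-y_p$ for some node $p$, and each $y_p$ occurs. This gives property 1.

A gadget vertex contributes 1 to the egalitarian cost if it has its first choice, and its degree otherwise. In a variable gadget all men have degree two and all women have degree three. Both perfect matchings give half of the men and half of the women their first choice, so they cost the same. Turning the ring of $q$ from off to on changes the cost by the number of its men of degree three minus the number of its women of degree three. This difference is $\omega(q)$.

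For costs in $\{0,1\}$, give cost 1 to $|\omega(q)|$ edges of the ring of $q$. Take them from the on-matching if $\omega(q)>0$ and from the off-matching otherwise. All other edges cost 0. ∎

A flag of negative weight rewards a conjunction, as in the classical selection problem [22]. This allows us to test any number of clauses without further free edges.

*Proof of Theorem 1.* Let $\Phi$ be a $d$-CNF formula with $\nu$ variables and $O(\nu)$ clauses, none of which contains a variable twice. Put $k=\lceil\nu/(1+\alpha)\rceil$, so that $\nu-k\le\alpha k$.

*Construction.* The literals of the scheme are those of the first $k$ variables. For each assignment $\rho$ of the other $\nu-k$ variables, obtain $\Phi_\rho$ from $\Phi$ by deleting the clauses satisfied by $\rho$ and the literals falsified by $\rho$. Let $C_\rho$ be the number of remaining clauses, including empty ones. We add the following *block* of flags for $\rho$.

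- There is a flag $g_\rho$ of weight $C_\rho-1$.
- For each clause $\lambda_1\vee\dots\vee\lambda_e$ of $\Phi_\rho$ and each $j\in\{1,\dots,e\}$, there is a flag of weight $-1$. It has incoming arcs from $g_\rho$ and from $\neg\lambda_1,\dots,\neg\lambda_{j-1},\lambda_j$.

**Claim:** $\Phi$ is satisfiable if and only if some state has negative weight.

Fix the values $x$ of the first $k$ variables. The blocks can then be optimized independently. If $g_\rho$ has value 0, so does its whole block.

Suppose that $g_\rho$ has value 1. The $j$-th flag of a clause may have value 1 exactly if $\lambda_j$ is the first true literal of the clause. So a satisfied clause can contribute $-1$ and no less, while an unsatisfied clause contributes 0. The least weight of the block is therefore the number of clauses of $\Phi_\rho$ violated by $x$, minus one.

Altogether, the optimum of the block is $-1$ if $x$ satisfies $\Phi_\rho$, and 0 otherwise. This proves the claim.

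The scheme has size $O(k2^{\alpha k})$. For large $k$, Lemma 1 gives an instance with $m\le k^22^{\alpha k}$, and we set $K=K_0-1$. An algorithm as in the theorem would decide $\Phi$ in time $O(2^{(1-\eta)\nu})$ with $\eta=\varepsilon/(1+\alpha)$, including the time for the construction. This contradicts SETH.

The two displayed running times are excluded by the cases $\alpha=0$ and $\alpha=c$, applied with $\varepsilon/2$. ∎

The free edges in this construction can be traded for ties of the kind that appear in [6, Theorem 1]. With $k$ such ties, an egalitarian weakly stable matching is found by trying all $2^k$ ways of breaking them.

**Corollary 1.** *Assume SETH. Consider instances without restricted edges that have $k$ ties, each of length two and at the top of a man's list. For no $\varepsilon>0$ can a weakly stable matching of minimum egalitarian cost be found in time $(2-\varepsilon)^km^{O(1)}$. This holds both for graphs of maximum degree three and for complete bipartite graphs.*

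*Proof.* In each variable gadget, make the free edge unrestricted and let $v_1$ be indifferent between his two neighbors. If $v_1$ is unmatched, then $v_1v_2$ still blocks. If he is matched, then neither of his edges blocks weakly. Hence the claim in Lemma 1 holds for weak stability with the same proof. The tie lowers the cost for $x_i=0$ by one, and padding $v_3$ restores the balance. The reduction of Theorem 1 with $\alpha=0$ now gives the result for degree three.

For complete graphs, append all missing edges to the ends of the lists in any strict order. Each $M(y)$ is perfect, so it remains weakly stable.

Conversely, let $M$ be weakly stable in the completed instance. Then $M$ is stable for some way of breaking the ties. With the same tie-breaking, the incomplete instance has a stable matching. It is of the form $M(y)$, and it stays stable after completion. If $M$ contained a new edge, then both its ends would prefer $M(y)$ to $M$. This is impossible for two stable matchings of a strict instance [10, Section 1.3]. So completion changes neither the solutions nor their costs. ∎

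## 4 Strong and super-stability

We now drop the costs and consider the problem of Cseh and Heeger.

**Problem 2.** SSMTI-FREE
*Input:* An instance with ties and a set $F$ of $k$ free edges.
*Question:* Is there a strongly stable matching (in the second variant, a super-stable matching)?

**Theorem 2.** *Let $\delta\ge0$ and $c\ge1$ satisfy $4\delta+3c<4$. Under the hyperclique hypothesis, neither variant of SSMTI-FREE can be solved in time $O(2^{\delta k}m^c)$, even if all ties have length two. In particular, time $O(b^km)$ requires $b\ge2^{1/4}$.*

The proof has three steps. We simulate forbidden edges by ties, encode a system of integer inequalities with forbidden and free edges, and express hyperclique detection as such a system.

A *square* is a ring on two men $a,a'$ and two women $b,b'$, with off-matching $\{ab,a'b'\}$ and on-matching $\{ab',a'b\}$.

**Lemma 2.** *Let $\mathcal I$ be a strict instance with free and forbidden edges. In linear time one can construct an instance $\mathcal I'$ with the same free edges, no forbidden edges, and ties of length two, such that the following are equivalent: $\mathcal I$ has a stable matching; $\mathcal I'$ has a super-stable matching; $\mathcal I'$ has a strongly stable matching.*

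*Proof.* Replace each forbidden edge $uw$, where $u$ is the man, by four new agents with the following lists. Parentheses denote ties.
$$a:\ b,\ (b'\ w)\qquad b:\ a',\ (a\ u)\qquad a':\ b',\ b\qquad b':\ a,\ a'$$
Woman $b$ takes the place of $w$ in the list of $u$, and man $a$ takes the place of $u$ in the list of $w$.

Let $M$ be stable in $\mathcal I$. For each forbidden edge $uw$, one of its ends strictly prefers its partner to $uw$. If $u$ does, add $\{ab,a'b'\}$ to $M$. Otherwise $w$ does, and we add $\{ab',a'b\}$. In both cases, every unused new edge has an end that strictly prefers its partner. The resulting matching is super-stable, and hence also strongly stable.

Conversely, let $M'$ be strongly stable in $\mathcal I'$. If $ub\in M'$, then $ab$ blocks. If $aw\in M'$, then $ab'$ blocks. So neither edge is used. Each of the four new agents is the unique first choice of another one, so all four are matched. Thus $M'$ contains $ab$ or $ab'$.

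Let $M$ consist of the original edges in $M'$. If $uw$ blocked $M$, then $ub$ would strongly block $M'$ in the first case, and $aw$ would in the second. Any other non-free edge that blocks $M$ also blocks $M'$. Hence $M$ is stable in $\mathcal I$. ∎

**Problem 3.** OPTIONAL-INEQUALITIES
*Input:* An integer $L\ge1$; variables ranging over $\{0,\dots,L\}$, each either *mandatory* or *optional*; a set $S_z$ of allowed values for each mandatory variable $z$; inequalities $z'\ge z+\Delta$ between distinct variables, with integers $|\Delta|\le L$; and a set of pairs of optional variables, called *conflicts*.
*Question:* Can one drop some optional variables, at most one from each conflict, and give values to the kept variables so that all mandatory variables have allowed values and all inequalities between two kept variables hold?

**Lemma 3.** *Consider an instance of OPTIONAL-INEQUALITIES with $k$ optional variables and with $s$ variables, inequalities and conflicts in total. In time $O(sL)$ one can construct a strict instance with forbidden edges, $k$ free edges and $O(sL)$ edges in all, which has a stable matching if and only if the answer is yes.*

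*Proof.*

*Construction.* For each variable $z$, take squares with indices $t=0,\dots,L+1$. Join them cyclically by *connecting edges* $a_{t+1}b_t$, with indices modulo $L+2$. The lists are
$$a_t:\ b_t,\ b_{t-1},\ b'_t\qquad b_t:\ a'_t,\ a_{t+1},\ a_t\qquad a'_t:\ b'_t,\ b_t\qquad b'_t:\ a_t,\ a'_t.$$
The connecting edge $a_0b_{L+1}$ is free if $z$ is optional, and it is deleted if $z$ is mandatory. We add the superscript $z$ when the variable is not clear.

All further edges are forbidden. At a square vertex, a *low* edge is ranked above the last choice and below the first choice and the connecting edge. A *high* edge is ranked between the first choice and the connecting edge. The order among low edges, and among high edges, is arbitrary.

1. For each variable, join $b_0$ to a new man and $a_{L+1}$ to a new woman by low edges. The new agents have no other edges, so they are always unmatched.
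2. For each mandatory $z$ and each $t\in\{0,\dots,L\}\setminus S_z$, add the low edge $a_tb_{t+1}$.
3. For each inequality $z'\ge z+\Delta$, add the low edges $a^z_tb^{z'}_{t+\Delta}$ for all $t$ with $0\le t\le L$ and $1\le t+\Delta\le L+1$.
4. For each conflict $\{z,z'\}$, taken in one arbitrary order, add the high edge $a^z_{L+1}b^{z'}_0$.

**Claim:** The stable matchings correspond to the solutions of the system.

By Observation 2, we only need to consider matchings that avoid the forbidden edges and cover all squares, and no square edge blocks such a matching. A square has equally many men and women, so $a_t$ uses a connecting edge if and only if $b_t$ does. This leaves two possibilities for each variable.

- All $L+2$ connecting edges are used, together with all edges $a'_tb'_t$. This can happen only for an optional variable, which we then regard as *dropped*. No $a_t$ or $b_t$ has its last choice, so no low edge at this gadget blocks.
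- No connecting edge is used, and each square is on or off. We then regard the variable as *kept*.

In a kept gadget, $a_t$ has his last choice exactly if square $t$ is on, and $b_t$ has her last choice exactly if it is off. So, for $0\le t\le L$, the edge $a_{t+1}b_t$ blocks exactly if square $t+1$ is on and square $t$ is off. An edge of type 1 blocks exactly if square 0 is off or square $L+1$ is on, respectively.

Therefore none of these edges blocks if and only if the squares that are on are exactly $0,\dots,\operatorname{val}(z)$ for some $\operatorname{val}(z)\in\{0,\dots,L\}$. Assume this for all kept variables. We check the other three types.

The edge $a_tb_{t+1}$ of type 2 blocks exactly if $\operatorname{val}(z)=t$.

An edge of type 3 blocks exactly if both variables are kept, $\operatorname{val}(z)\ge t$ and $\operatorname{val}(z')<t+\Delta$. This cannot happen if the inequality holds. If both variables are kept and the inequality fails, then it happens for $t=\min\{\operatorname{val}(z),L+1-\Delta\}$.

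Each end of an edge of type 4 has its first choice if its variable is kept, and its connecting edge otherwise. So this edge blocks exactly if both variables are dropped. This proves the claim. ∎

The last step uses the correspondence between simplices in hypergraphs and corners in grids, known from Solymosi [24]. We arrange all inequalities in one cycle, so that one-sided constraints force equalities.

*Proof of Theorem 2.* We describe the reduction for $h$-uniform hypergraphs with $h\in\{2,3\}$, where a clique on $h+1$ vertices is sought. The theorem needs $h=3$.

By taking $h+1$ copies of the vertex set and adding isolated vertices, we may assume that the hypergraph is $(h+1)$-partite, each part is $\{0,\dots,N-1\}$, and $N$ is a power of two. We look for $(v_0,\dots,v_h)$ such that $(v_j)_{j\ne i}$ is a hyperedge for each $i$.

Put $B=4N=2^r$ and $L=(2B)^h-1$. Let $g_0=0$, and let $g_i=(2B)^{i-1}$ for $1\le i\le h$. For $0\le i\le h$, define
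$$S_i=\Big\{\sum_{j\ne i}v_jg_j+\Big(B-1-\sum_{j\ne i}v_j\Big)g_i\ :\ (v_j)_{j\ne i}\text{ is a hyperedge}\Big\},$$
where $j$ ranges over $\{0,\dots,h\}$. All coefficients lie in $\{0,\dots,B-1\}$, so $S_i\subseteq\{0,\dots,L\}$.

**Claim 1:** A clique exists if and only if there are an integer $z_0$ and $\sigma\in\{0,\dots,B-1\}$ with $z_0+\sigma g_i\in S_i$ for all $i$.

($\Rightarrow$) Take $z_0=\sum_jv_jg_j$ and $\sigma=B-1-\sum_jv_j$.

($\Leftarrow$) Since $z_0\in S_0$, its digits in base $2B$ form a hyperedge $(v_1,\dots,v_h)$. For $i\ge1$, adding $\sigma g_i$ replaces the digit $v_i$ by $v_i+\sigma<2B$, so no carry occurs. Comparing digits shows that the hyperedge witnessing $z_0+\sigma g_i\in S_i$ consists of the vertices $v_j$ with $j\notin\{0,i\}$ and the vertex
$$v_0=B-1-\sigma-\sum_{j\ge1}v_j$$
of part 0. This vertex does not depend on $i$, so $(v_0,\dots,v_h)$ is a clique.

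*Construction.* From now on, $i$ is taken modulo $h+1$. For each $i$ and each $0\le j<r$, introduce a mandatory variable $z_{i,j}$ and an optional variable $o_{i,j}$. Write $z_{i,r}$ for $z_{i+1,0}$. The allowed set of $z_{i,0}$ is $S_i$, and the other mandatory variables may take all values.

Let $\Delta_{i,j}=2^j(g_{i+1}-g_i)$. This number is positive for $0\le i<h$ and negative for $i=h$, and its absolute value is at most $L$. Add the inequalities
$$z_{i,j+1}\ge z_{i,j}+\min\{0,\Delta_{i,j}\},\qquad o_{i,j}\ge z_{i,j},\qquad z_{i,j+1}\ge o_{i,j}+\max\{0,\Delta_{i,j}\}.$$
Finally, add the conflicts $\{o_{i,j},o_{h,j}\}$ for all $0\le i<h$ and all $j$.

**Claim 2:** This system has a solution if and only if $z_0$ and $\sigma$ as in Claim 1 exist.

($\Rightarrow$) Let $\sigma_j=1$ if $o_{h,j}$ is dropped and $\sigma_j=0$ otherwise, and put $\sigma=\sum_j\sigma_j2^j$. We show that
$$z_{i,j+1}\ge z_{i,j}+\sigma_j\Delta_{i,j}\qquad\text{for all }i,j.\tag{1}$$
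If $\sigma_j\Delta_{i,j}=\min\{0,\Delta_{i,j}\}$, this is the first inequality. Otherwise, either $i<h$ and $\sigma_j=1$, or $i=h$ and $\sigma_j=0$. In both cases $o_{i,j}$ is kept, in the former because of its conflict. Then the other two inequalities give (1).

Sum (1) over all $i$ and $j$. Every mandatory variable appears once on each side, and the constants add up to $\sigma\sum_i(g_{i+1}-g_i)=0$. So (1) always holds with equality. It follows that $z_{0,0}+\sigma g_i=z_{i,0}\in S_i$ for all $i$.

($\Leftarrow$) Let $\sigma_j$ be the bits of $\sigma$, and set
$$z_{i,j}=z_0+\sigma g_i+(\sigma\bmod2^j)(g_{i+1}-g_i).$$
This value lies between $z_0+\sigma g_i$ and $z_0+\sigma g_{i+1}$, and hence in $\{0,\dots,L\}$. Keep $o_{i,j}$, with value $z_{i,j}$, exactly if $\sigma_j\Delta_{i,j}=\max\{0,\Delta_{i,j}\}$. Exactly one variable of each conflict is dropped. Since (1) holds with equality, all required inequalities hold. This proves Claim 2.

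Lemmas 3 and 2 turn the system into an instance of SSMTI-FREE with
$$2^k=2^{(h+1)r}=(4N)^{h+1}\qquad\text{and}\qquad m=O(N^h\log N),$$
in time $O(N^h\log N)$. An $O(2^{\delta k}m^c)$-time algorithm for either variant would therefore detect the clique in time
$$O\big(N^{(h+1)\delta+hc}\log^cN\big).$$
For $h=3$ and $4\delta+3c<4$, this contradicts the hypothesis. ∎

The case $h=2$ gives evidence for a larger base for algorithms that avoid fast matrix multiplication.

**Corollary 2.** *An $O(b^km)$-time algorithm for either variant of SSMTI-FREE with $b<2^{1/3}$ would, combined with the reduction above, detect triangles in $N$-vertex graphs in time $O(N^{3-\eta})$ for some $\eta>0$.*

Such a bound is conjectured to be out of reach for combinatorial algorithms [25].

The instances in this section have exponentially many edges in terms of $k$, so the restriction on $c$ matters. Theorem 2 makes no claim for $c\ge4/3$. In particular, it does not limit the base in a running time of the form $O(b^knm)$.

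## 5 Linear programming formulations

The *solution polytope* of an instance is the convex hull of the incidence vectors of its stable, strongly stable or super-stable matchings. The *extension complexity* of a polytope is the least number of inequalities in a linear system whose solution set projects onto it.

By Observation 1, the solution polytope is the convex hull of at most $2^k$ polytopes, each described by $O(m)$ inequalities [11, 17, 23]. Balas' formulation for unions of polytopes [2] thus gives extension complexity $O(2^km)$.

**Theorem 3.** *There is a constant $C$ with the following property. For all $k\ge C$ and $m\ge2^{C\sqrt k\log k}$, some strict instance of maximum degree three with $k$ free edges and at most $m$ edges has a solution polytope of extension complexity at least $2^{k-C\sqrt k\log k}\,m$.*

*Proof.* We use two known results.

- Yannakakis [26]: if affine functions $f_i$ are nonnegative on a polytope and $p_j$ are points of it, then the nonnegative rank of the matrix $(f_i(p_j))$ exceeds the extension complexity by at most one.
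- Kwan, Sauermann and Zhao [18, proof of Theorem 3.1]: let $R$ be the set of multiples of $\lceil\sqrt k\rceil$ in $\{0,\dots,k\}$. The matrix with entries
$$A_{a,x}=\prod_{q\in R}(a\cdot x-q)^2,\qquad a,x\in\{0,1\}^k,$$
has nonnegative rank at least $2^{k-O(\sqrt k\log k)}$.

*Construction.* Put $d=2|R|=O(\sqrt k)$. For large $k$ we have $d\le k$. We build a scheme with $J$ blocks and all weights zero.

Block $j$ has a flag $g_j$. It also has a flag $(j,T,\tau)$ for each $d$-element set $T\subseteq\{1,\dots,k\}$ and each $\tau\in\{0,1\}^T$. This flag has incoming arcs from $g_j$ and from the $d$ literals that express $x_T=\tau$.

Lemma 1 gives an instance with at most $Js$ edges, where $s=2^{O(\sqrt k\log k)}$ does not depend on $J$. Choose $J=\lfloor m/s\rfloor$. If $C$ is large enough, then $m\ge s$ and so $J\ge m/(2s)$.

The solution polytope is affinely isomorphic to the convex hull of the states. Every state satisfies
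$$\sum_\tau y_{(j,T,\tau)}\le y_{g_j}\qquad\text{for all }j\text{ and }T.$$
Consider the face on which all these inequalities are tight. Its vertices are the states in which $y_{(j,T,\tau)}$ equals $y_{g_j}$ for $\tau=x_T$ and equals 0 for all other $\tau$.

For fixed $a$, the entry $A_{a,x}$ is a polynomial of degree at most $d$ in $x$. On $\{0,1\}^k$ it is therefore a linear combination of the indicators of the events $x_T=\tau$. Hence there is a linear function $f_{j,a}$ that equals $y_{g_j}A_{a,x}$ at every vertex of the face. In particular, $f_{j,a}$ is nonnegative on the face.

Evaluate these functions at those vertices of the face where exactly one of $g_1,\dots,g_J$ has value 1. The resulting matrix is block diagonal, with $J$ copies of $A$. A nonnegative rank-one summand of this matrix cannot meet two diagonal blocks. So its nonnegative rank is at least $J\cdot2^{k-O(\sqrt k\log k)}$. The extension complexity of a face is at most that of the polytope, and the theorem follows. ∎

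## 6 Conclusion

Under SETH, trying all subsets of the free edges is optimal for finding an egalitarian stable matching. For $m\ge2^{C\sqrt k\log k}$, it also gives linear programs of optimal worst-case size, up to a factor $2^{o(k)}$.

For the existence of a super-stable matching, the hyperclique hypothesis places the best base of an $O(b^km)$-time algorithm between $2^{1/4}$ and $2$. Determining this base remains open, as does the question of whether either variant of SSMTI-FREE can be solved in time $(2-\varepsilon)^km^{O(1)}$. By Theorem 1, such an algorithm could not be extended even to costs in $\{0,1\}$ unless SETH fails.
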